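# The price of independence in supervised representation learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asking for independent features is a standard route to disentanglement. In supervised learning, independence constrained empirical risk minimization (IC-ERM) fits a linear head to a representation with mutually independent components. Its theory assumes that the labels are linear in independent latents, so the constraint costs nothing. We drop this assumption and ask: a) How much predictive power can the constraint destroy? b) How much dependence must be allowed to get it back? For every problem with atomless inputs, IC-ERM with enough features retains a fraction $1/2$ of the achievable risk reduction under square loss, and $2-\pi^2/6$ under cross-entropy. Both constants are optimal. For square loss we also find the exact worst-case trade-off between risk and total correlation. Recovering the missing half takes exactly one nat.

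## 1 Introduction

Nonlinear mixtures of independent factors cannot be identified from observations alone (Hyvärinen and Pajunen, 1999). Ahuja et al. (2022) showed that labels can remove the ambiguity. Their IC-ERM objective recovers non-Gaussian latents up to permutation and scaling when there are as many linear tasks as latents. Two features of this guarantee motivate our work.

- **The model is well specified.** An independent representation attains the Bayes risk by assumption. If the labels are nonlinear or the latents are dependent, the guarantee says nothing about how well IC-ERM predicts.
- **Independence is exact.** Implementations, including the ERM-ICA procedure of Ahuja et al., only reduce a measure of dependence. It is not known how small that measure can be while the risk stays low.

**Contributions.** We study the population risk of IC-ERM with no latent variable model.

- We find the exact worst-case cost of independence for both losses used by Ahuja et al. (Theorems 1 and 2).
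- For square loss and any numbers of features and tasks, we determine the worst-case retained fraction within a factor of two (Theorem 3).
- For square loss, we determine the worst-case retained fraction at every budget of total correlation (Theorem 4).

## 2 Related work

**Identification with labels.** Ahuja et al. (2022) constrain the law of the features. Lachapelle et al. (2023) instead require sparse heads, which allows dependent latents. Both study settings where the constraint is compatible with optimal prediction.

**Costs of independence.** Träuble et al. (2021) study disentanglement under correlated factors. The closest works to ours are Funke et al. (2022) and Łazęcka and Szczurek (2026). They show that independence hurts when each feature must match a prescribed attribute, with explicit formulas for linear encoders. That cost arises because the attributes are correlated, and for Gaussian attributes an unrestricted linear head removes it. The cost studied here remains after optimizing over all nonlinear encoders, all widths and all linear heads. Painsky et al. (2016) minimize the total correlation of finite-alphabet codes, without a prediction task. We know of no earlier distribution-free risk guarantee for IC-ERM.

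**Other works.** Our construction encodes a variable as the first mark of a Poisson process, as in the Poisson functional representation of Li and El Gamal (2018). Our bound on expected maxima is a relative of those of Hartley and David (1954) and Gumbel (1954). One step in the proof of Theorem 4 adapts the Fourier argument of Esseen (1968) for concentration functions.

## 3 Problem setup

### 3.1 Data generation process

**Assumption 1.** The input $X\in\mathbb R^d$ has no atoms. In regression, $Y\in\mathbb R^k$ is square integrable and the loss is the squared Euclidean error. In classification, $Y\in\{0,1\}^k$ and the loss is the sum of the $k$ logistic losses.

Let $R_0$ be the infimum of the risk over constant predictors and let $R^*$ be the Bayes risk. We assume $R^*<R_0$.

Two examples will be extremal. In both, the class $C$ is a function of $X$ and is uniform on $\{1,\dots,k\}$.

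- **One-hot problem** (square loss): $Y=e_C$, the $C$-th basis vector.
- **Missing-class problem** (cross-entropy): $\mathbb P(Y_y=1\mid X)=p\,\mathbf 1\{C\ne y\}$, with $0<p<1$.

### 3.2 Efficiency

A predictor of width $m$ is $S=b+\Theta V$, where $V=\Phi(X)\in\mathbb R^m$ and $\Phi$ is measurable. We write $\theta_j$ for the columns of $\Theta$ and $R$ for the risk. In classification, $S$ is the vector of logits. The *total correlation* of the features, in nats, is
$$\mathsf{TC}(V)=\mathrm{KL}\big(P_V\,\|\,P_{V_1}\otimes\cdots\otimes P_{V_m}\big).$$

**Definition 1 (Efficiency).** For $\tau\ge0$, let
$$\mathcal E(\tau)=\sup\Big\{\frac{R_0-R}{R_0-R^*}\ :\ m<\infty,\ \mathsf{TC}(V)\le\tau\Big\}.$$
Let $\mathcal E_m$ be the same supremum at $\tau=0$ and width $m$.

Unconstrained ERM has efficiency $1$, and IC-ERM has efficiency $\mathcal E(0)$.

## 4 The price of independence constrained ERM

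### 4.1 The price when the width is unrestricted

**Theorem 1.** *Under Assumption 1, $\mathcal E(0)\ge\frac12$ in regression, and $\mathcal E(0)\ge2-\frac{\pi^2}6\approx0.355$ in classification.*

The proof is in Appendix B. Neither constant can be improved.

**Theorem 2.** *(a) The one-hot problem has $\mathcal E(0)\le\frac12+9k^{-1/4}$.*

*(b) The missing-class problem has*
$$\limsup_{k\to\infty}\mathcal E(0)\le1-\frac{p(1-p)}{-\log(1-p)}\Big(\frac{\pi^2}6-1\Big),$$
*and the right side tends to $2-\pi^2/6$ as $p\to0$.*

The proof is in Appendix C.

**Why one half?** Toss independent coins $V_c$ with success probabilities $1/(k-c+1)$, and let $C$ be the first success. Then $C$ is uniform. The coins before $C$ are zero, but independence makes the later coins keep firing, and a linear head cannot ignore them. The class explains a fraction $\mathbb P(C\ge c)$ of the variance of coin $c$. The efficiency is the average of these fractions over $c<k$, which is $\frac12+\frac1k$. By Theorem 2(a), no encoding does asymptotically better.

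**Remark.** In terms of ICA, every centered square-integrable vector $W$ is within squared 2-Wasserstein distance $\frac12\mathbb E\|W\|^2+\varepsilon$ of a linear mixture of independent sources, for any $\varepsilon>0$. The factor $\frac12$ is optimal.

### 4.2 The price when the width is limited

For $U$ uniform on the unit sphere of $\mathbb R^k$, define
$$\omega(m,k)=\max_{\|\theta_1\|=\dots=\|\theta_m\|=1}\ \mathbb E\max_j\langle U,\theta_j\rangle^2 .$$

**Theorem 3.** *The infimum of $\mathcal E_m$ over regression problems with $k$ tasks lies between $\frac12\omega(m,k)$ and $\omega(m,k)$. Moreover, $\omega(m,k)\le4\log(2m)/k$, and $\omega(m,k)\ge3/4$ for $m\ge6^k$. For $m=k$ we have $\omega(k,k)\asymp(\log k)/k$ as $k\to\infty$.*

The proof is in Appendix D. Unconstrained ERM needs only $k$ features. IC-ERM needs exponentially many to guarantee a constant efficiency.

## 5 Relaxing the constraint: total correlation and ERM-ICA

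Let $\mathrm{kl}(q\|s)$ be the divergence between Bernoulli laws. Define
$$F(\tau)=\sup\Big\{\int_0^1q(s)\,ds\ :\ \int_0^1\frac{\mathrm{kl}(q(s)\|s)}{q(s)}\,ds\le\tau\Big\},$$
where $q:(0,1)\to(0,1]$ is measurable.

**Theorem 4.** *Every regression problem under Assumption 1 has $\mathcal E(\tau)\ge F(\tau)$ for all $\tau\ge0$. For the one-hot problem, $\mathcal E(\tau)\to F(\tau)$ as $k\to\infty$. Furthermore, $F(\tau)=1$ exactly when $\tau\ge1$, and*
$$F(\tau)=\tfrac12+\sqrt{\tau/6}+O(\tau)\qquad(\tau\to0).$$

**Proof sketch.** The full proof is in Appendix E. For the lower bound, we toss coins as above but make successes rarer after the first one. At a stage reached with probability $s$, the number $q(s)$ is the chance that a success is the first. For the upper bound, bounded total correlation forces any good predictor to be essentially a sum of rare jumps, after a subspace of dimension $o(k)$ is removed. Ordering the jumps by size and applying the chain rule gives the same variational problem.

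**Significance and remarks on Theorem 4.** The curve does not depend on the dimension or the number of tasks. A budget of $0.056$ nats guarantees efficiency $0.60$, and $0.31$ nats guarantees $0.76$.

ERM-ICA applies an invertible linear map to an ERM representation, so it keeps the risk of ERM. If ERM attains the Bayes risk on the one-hot problem, the total correlation after the ICA step is therefore at least $1-o(1)$. The risks of ERM-ICA and IC-ERM then differ by asymptotically half the label variance. Outside the linear model, the two procedures need not approximate each other.

## 6 Conclusion

Independence has a bounded price in supervised learning, and for square loss one nat of dependence removes it. These results concern population risk and measurable encoders, and do not provide a training algorithm. The upper bounds concern the two stated losses: the coins of Section 4.1 still determine the class exactly. We leave open the analogue of $F$ for cross-entropy, and whether the one-hot problem has $\mathcal E(0)=\frac12+\frac1k$ for every $k\ge2$.

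# Appendix

## A Preliminaries

**Constructing encoders.** Let $C$ be the cell of $X$ in a finite partition, with probabilities $p_c>0$. An atomless law on $\mathbb R^d$ can be mapped measurably to any law on $\mathbb R^m$. Applying this in each cell, any joint law of $(C,V)$ with the right first marginal is realized by some $V=\Phi(X)$. We refine the partition so that $\mathbb E[Y|C]\to\mathbb E[Y|X]$ in $L^2$.

In regression, put $W=\mathbb E[Y|X]-\mathbb EY$ and $f(C)=\mathbb E[W|C]$. The predictor $\mathbb EY+G$ satisfies
$$R_0-R=2\mathbb E\langle W,G\rangle-\mathbb E\|G\|^2,\qquad R_0-R^*=\mathbb E\|W\|^2. \tag{1}$$
Our constructions keep $G$ bounded in $L^2$, so replacing $W$ by $f(C)$ in (1) costs $o(1)$ under refinement.

**Standard facts.** Total correlation does not increase when components are processed separately. It equals $\sum_jI(V_j;V_{<j})$. It also equals the total correlation between blocks of components plus the sum of those within blocks.

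If $x$ has median zero and $x'$ is an independent copy, then
$$\mathbb E\min(1,x^2)\le2\,\mathbb E\min(1,(x-x')^2). \tag{2}$$

Let $h(x)=x\log x-x+1$. Since $h(1-s)=\sum_{l\ge2}s^l/(l(l-1))$,
$$\int_0^1h(t)\,dt=\frac14,\qquad\int_0^\infty h(1-e^{-t})\,dt=\sum_{l\ge2}\frac1{l^2(l-1)}=2-\frac{\pi^2}6. \tag{3}$$

**Lemma 1.** *Let $x_j$ be independent and centered, with $\sum_j\mathbb Ex_j^2\le v$. Then $\mathbb E\big(|\sum_jx_j|-\max_j|x_j|\big)^4\le6v^2$. The probability that two of the $|x_j|$ are at least $\delta$ is at most $v^2/\delta^4$.*

*Proof.* Write $(\sum x_j)^2-\max x_j^2=A+B$, with $A=\sum_{i\ne j}x_ix_j$ and $B=\sum x_j^2-\max x_j^2$. Then $\mathbb EA^2\le2v^2$. Also $B^2\le\sum_{i\ne j}x_i^2x_j^2$, so $\mathbb EB^2\le v^2$. Now use $(1+\sqrt2)^2\le6$ and $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$. The second claim follows from Chebyshev's inequality and a union bound. ∎

**Lemma 2.** *Let $A_j$ be independent events with probabilities $\beta_j\le\beta$. For $w\ge0$,*
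$$\mathbb P\big(\textstyle\bigcup_jA_j\big)-w\sum_j\beta_j\le h(\min(w,1))+\beta .$$

*Proof.* For $w\ge1$ this is the union bound. Otherwise put $\lambda=\sum\beta_j$. Telescoping gives
$$e^{-\lambda}-\prod_j(1-\beta_j)\le\sum_j\tfrac12\beta_j^2e^{\beta_j-\lambda}\le\beta.$$
Finally, $\sup_{\lambda\ge0}(1-e^{-\lambda}-w\lambda)=h(w)$. ∎

**Lemma 3.** *The indicators of disjoint events of total probability $\beta$ have total correlation at most $\beta^2$.*

*Proof.* If the probabilities are $\beta_i$, the total correlation is
$$-\sum_i(1-\beta_i)\log(1-\beta_i)+(1-\beta)\log(1-\beta)\le\beta-(1-\beta)\beta. \qquad∎$$

## B Proof of Theorem 1: the Poisson representation

Let $t_1<t_2<\cdots$ be a unit-rate Poisson process with independent marks $C_i$ of law $(p_c)$. We take $C=C_1$.

**Regression case.** Fix unit vectors $\theta_1,\dots,\theta_m$ and assign an index $j(c)$ to each cell. Let $u(c)$ be the orthogonal projection of $f(c)$ on the line through $\theta_{j(c)}$. The features
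$$V_j=\sum_{i:\,j(C_i)=j}e^{-t_i}\langle f(C_i),\theta_j\rangle$$
use disjoint parts of the marked process, so they are independent. Put
$$G=\sum_j\theta_j(V_j-\mathbb EV_j)=\sum_ie^{-t_i}u(C_i)-\mathbb Eu(C).$$
Campbell's formula gives $\mathbb E\|G\|^2=\frac12\mathbb E\|u(C)\|^2$. Since $f(C_1)$ is centered and independent of the times and the other marks,
$$\mathbb E\langle f(C),G\rangle=\mathbb E[e^{-t_1}]\,\mathbb E\langle f(C),u(C)\rangle=\tfrac12\mathbb E\|u(C)\|^2.$$
By (1),
$$R_0-R=\tfrac12\mathbb E\|u(C)\|^2+o(1). \tag{4}$$
With one line per cell we can take $u=f$, which proves the claim.

**Classification case.** We first show that
$$h(1+su)\ge h(1-s)\,h(1+u)\qquad(0<s<1,\ u\ge-1). \tag{5}$$
The difference $D(u)$ of the two sides has $D(-1)=D(0)=D'(0)=0$. The function
$$(1+u)D''(u)=s^2\frac{1+u}{1+su}-h(1-s)$$
is increasing, negative near $-1$, and positive at $0$. Hence $D$ is concave on $[-1,u_0]$ and convex on $[u_0,\infty)$ for some $u_0<0$. It is nonnegative on the second interval by convexity, and then on the first by concavity.

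Fix $n$. For $r\le n^2$, let $N_{rc}$ count the points with mark $c$ in $[(r-1)/n,r/n)$. These independent Poisson variables are the features for all tasks. Let $s_r<1$ be the average of $e^{-t}$ over that interval. Separating the first point from the others gives
$$\mathbb E[N_{rc}\mid C]=\big(s_r\mathbf 1\{C=c\}+(1-s_r)p_c\big)/n. \tag{6}$$

Consider one nonconstant task, with label $Y\in\{0,1\}$. Define
$$\nu_y=\mathbb P(Y=y),\quad L_{yc}=\frac{\mathbb P(Y=y\mid C=c)}{\nu_y},\quad x_{yrc}=1+s_r(L_{yc}-1),\quad\eta_y=\sum_{r,c}N_{rc}\log x_{yrc}.$$
Use the logit $\log(\nu_1/\nu_0)+\eta_1-\eta_0$. Since $\sum_cp_c(x_{yrc}-1)=0$, we have $\mathbb Ee^{\eta_y}=1$. By Jensen's inequality, the risk reduction on this task is
$$\mathbb E\eta_Y-\mathbb E\log(\nu_0e^{\eta_0}+\nu_1e^{\eta_1})\ge\mathbb E\eta_Y.$$

For fixed $n$, each $\eta_y$ is bounded in $L^2$ uniformly over partitions, because $1-s_1\le x_{yrc}\le1/\nu_y$ and $\sum N_{rc}$ is Poisson with mean $n$. We may therefore replace $\mathbb E[Y|X]$ by $\mathbb E[Y|C]$ at cost $o(1)$. Then (6) and (5) give
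$$\mathbb E\eta_Y=\frac1n\sum_{r,y,c}\nu_yp_c\,h(x_{yrc})+o(1)\ge I(Y;C)\,\frac1n\sum_rh(1-s_r)+o(1).$$
Under refinement $I(Y;C)\to I(Y;X)$, which is this task's contribution to $R_0-R^*$. Sum over tasks, let $n\to\infty$, and use (3). ∎

## C Proof of Theorem 2: optimality of the constants

**(a)** If the risk is finite, independence makes every feature with a nonzero column square integrable. Discard the other features and the constant ones, and standardize the rest. The best head has $\theta_j=\mathbb E[YV_j]$, so
$$\|\theta_j\|^2=\mathrm{Var}(\mathbb E[V_j|C])/k\le1/k.$$
For $G=\sum_j\theta_jV_j$ and $a_j=\|\theta_jV_j\|$, we have
$$R_0-R=2\mathbb EG_C-\sum_j\mathbb Ea_j^2,\qquad\sum_y\mathbb EG_y^2\le1.$$
Hölder's inequality and Lemma 1, applied to each coordinate, give
$$\mathbb E\big(G_C-\max_ja_j\big)\le\sum_yk^{-3/4}\,6^{1/4}(\mathbb EG_y^2)^{1/2}\le2k^{-1/4}.$$
Also $\mathbb P(a_j>t)\le\min(1,1/(kt^2))$. By Lemma 2 and (3),
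$$2\mathbb E\max_ja_j-\sum_j\mathbb Ea_j^2=2\int_0^\infty\Big[\mathbb P(\max_ja_j>t)-t\sum_j\mathbb P(a_j>t)\Big]dt\le\frac12+\frac4{\sqrt k}.$$
Since $R_0-R^*=1-1/k$, the efficiency exceeds $R_0-R$ by at most $1/k$. Adding the errors proves (a).

**(b)** Implicit constants may depend on $p$. Let $T_y=S_y-\log\frac p{1-p}$ and $\ell(t)=e^{-t}-1+t$.

When $C\ne y$, the excess loss on task $y$ is $\log(1-p+pe^{T_y})-pT_y$. Its second derivative is at least $p(1-p)e^{-|T_y|}$. When $C=y$, the excess loss is at least the predicted probability, hence at least $pe^{-|T_y|}$. Thus
$$R-R^*\ge p(1-p)\,\mathbb EH,\qquad H=e^{-|T_C|}+\sum_{y\ne C}\ell(|T_y|).$$
Expanding the binary entropy at $p$ gives $R_0-R^*\to-\log(1-p)$. It remains to prove $\liminf\mathbb EH\ge\pi^2/6-1$.

We may assume each task does at least as well as with $T_y=0$, whose excess risk is $O(1/k)$. Since $\ell(t)\ge\min(1,t^2)/3$, this gives $\mathbb E\min(1,T_y^2)=O(1/k)$.

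Shift the features to have median zero, and put $x_{jy}=\Theta_{yj}V_j$. For $0\le t\le1$,
$$\prod_j|\mathbb Ee^{itx_{jy}}|^2=|\mathbb Ee^{itT_y}|^2\ge1-O(1/k).$$
Hence $\sum_j\mathbb E[1-\cos t(x_{jy}-x_{jy}')]=O(1/k)$. Integrating over $t$ and using (2),
$$\sum_j\mathbb E\min(1,x_{jy}^2)=O(1/k). \tag{7}$$

Let $\varepsilon=k^{-1/8}$ and call $x_{jy}$ a *jump* if $|x_{jy}|>\varepsilon$. Write $T_y=c_y+U_y+J_y$. Here $c_y$ is a constant, $J_y$ is the sum of the jumps, and $U_y$ is the centered sum of the remaining terms.

By (7), Lemma 1 and a union bound, with probability $1-O(1/(k\varepsilon^4))$ every coordinate has at most one jump and satisfies $|U_y|\le3\varepsilon$. For each fixed $y$, with probability $1-o(1)$ we also have $J_y=0$ and $|T_y|\le\varepsilon$. This forces $|c_y|\le4\varepsilon$. So, with probability $1-o(1)$, every coordinate has at most one jump and $|T_y-J_y|\le7\varepsilon$.

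Fix $\delta\in(0,1)$ and take $k$ large enough that $\varepsilon<\delta$. Let $y_j$ maximize $|\Theta_{yj}|$, and put
$$a_j=\min(|x_{jy_j}|,1/\delta)\,\mathbf 1\{|x_{jy_j}|>\delta\},\qquad a_*=\max_ja_j.$$
Let $N$ count the nonzero $a_j$. By (7), $\max_j\mathbb P(a_j\ne0)\to0$ and $\mathbb EN^2=O_\delta(1)$.

On the event above, the nonzero $a_j$ have distinct $y_j$, at most one of which is $C$. The function $\ell$ is increasing and 1-Lipschitz, so
$$H\ge e^{-a_*}+\sum_j\ell(a_j)-\ell(a_*)-\delta-7\varepsilon(N+1).$$
The right side is bounded in $L^2$ and $H\ge0$, so the complementary event costs $o(1)$. Since $e^{-a_*}-\ell(a_*)=1-a_*$,
$$\mathbb EH\ge1-\int_0^{1/\delta}\Big[\mathbb P(a_*>t)-(1-e^{-t})\sum_j\mathbb P(a_j>t)\Big]dt-\delta-o(1).$$
Lemma 2 and (3) bound the integral by $2-\pi^2/6+o(1)$. Let $\delta\to0$. ∎

## D Proof of Theorem 3: limited width

**Lower bound.** Rotate an optimal family of $m$ lines uniformly at random, and assign each $f(c)$ to its nearest line. Some rotation gives $\mathbb E\|u(C)\|^2\ge\omega(m,k)\,\mathbb E\|f(C)\|^2$. Apply (4).

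**Upper bound.** Let $Y$ be a function of $X$ that equals $U/\sqrt\varepsilon$ with probability $\varepsilon$, and zero otherwise. Then $R_0-R^*=1$. With standardized independent features, the efficiency is $\sum_j\|\mathbb E[YV_j]\|^2$. Let $\theta_j$ be a unit vector along $\mathbb E[YV_j]$.

Put $A_j=\{|V_j|>\varepsilon^{-1/3}\}$ and $A_j'=A_j\setminus\bigcup_{i\ne j}A_i$. Independence gives $\mathbb P(A_j\setminus A_j')\le m\varepsilon^{4/3}$. Splitting the expectation over $A_j^c$, $A_j\setminus A'_j$ and $A'_j$, and using Cauchy–Schwarz on the last two,
$$\|\mathbb E[YV_j]\|\le\varepsilon^{1/6}+\sqrt m\,\varepsilon^{1/6}+\big(\mathbb E[\langle Y,\theta_j\rangle^2\mathbf 1_{A_j'}]\big)^{1/2}.$$
The $A'_j$ are disjoint, so $\mathcal E_m\le\omega(m,k)+O_m(\varepsilon^{1/6})$. Let $\varepsilon\to0$.

**Estimates for $\omega$.** For a standard Gaussian vector $g$,
$$k\,\mathbb E\max_j\langle U,\theta_j\rangle^2=\mathbb E\max_j\langle g,\theta_j\rangle^2\le4\log\sum_j\mathbb Ee^{\langle g,\theta_j\rangle^2/4}\le4\log(2m).$$
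The coordinate axes give $k\,\omega(k,k)\ge\mathbb E\max_jg_j^2\sim2\log k$. A $\frac12$-net of the sphere, of size at most $6^k$, gives $\omega\ge3/4$. ∎

## E Proof of Theorem 4: the total correlation frontier

### E.1 The variational problem

Write $\Delta(q,s)=\mathrm{kl}(q\|s)/q$. For $\gamma>0$, let
$$\phi_\gamma(s)=\max_q\,[\gamma q-\Delta(q,s)],\qquad\psi(\gamma)=\int_0^1\phi_\gamma(s)\,ds,$$
and let $q_\gamma(s)$ be a maximizer. Set $q_\gamma(1)=1$ and $\phi_\gamma(1)=\gamma$.

Comparison with $q=s$ shows $q_\gamma(s)\ge s$, so $\Delta(q_\gamma(s),s)\le\log(1/s)$. The function $\phi_\gamma$ takes values in $[0,\gamma]$. It is nondecreasing, as one sees by testing $\max(q_\gamma(s),s')$ at $s'>s$.

The only term of the objective that couples $q$ and $s$ is $\frac{1-q}q\log(1-s)$. Adding the optimality inequalities at two values of $s$ shows that every selection of maximizers is nondecreasing. Hence the maximizer is unique outside a countable set of $s$.

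By dominated convergence, $\tau(\gamma)=\int\Delta(q_\gamma(s),s)\,ds$ is continuous. It tends to $0$ as $\gamma\to0$, and to $\int\log(1/s)\,ds=1$ as $\gamma\to\infty$. So each $\tau\in(0,1)$ equals some $\tau(\gamma)$, and then
$$F(\tau)=\int_0^1q_\gamma(s)\,ds=\min_{\gamma'>0}\frac{\tau+\psi(\gamma')}{\gamma'}. \tag{8}$$
Thus $F$ is concave and continuous on $(0,1)$. It is below $1$ there, since $q\equiv1$ has cost exactly $1$. Clearly $F(0)=\frac12$ and $F(\tau)=1$ for $\tau\ge1$.

The first-order condition is $1-s=(1-q)e^{\gamma q^2}$. For $\gamma\le2$ its right side decreases from $1$ to $0$, so
$$\psi'(\gamma)=\int_0^1 q_\gamma(s)\,ds=\int_0^1(1-q)e^{\gamma q^2}dq.$$
Using $\tau=\gamma\psi'-\psi$, we obtain the parametrization
$$F=\sum_{n\ge0}\frac{\gamma^n}{n!\,(2n+1)(2n+2)},\qquad\tau=\sum_{n\ge1}\frac{n\,\gamma^{n+1}}{(n+1)!\,(2n+1)(2n+2)}.$$
This gives the expansion at zero. The numbers in Section 5 come from $\gamma=1,2$.

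### E.2 The lower bound for every problem

The case $\tau=0$ is Theorem 1. For $\tau\ge1$, use the indicators of the cells and Lemma 3. Otherwise, choose $\gamma$ with $0<\tau(\gamma)<\tau$ and fix $\varepsilon>0$.

For $1\le r\le(1-\varepsilon)n$, put
$$s_r=1-\frac{r-1}n,\qquad q_r=q_\gamma(s_r),\qquad\lambda_r=\frac1{nq_r}\le\frac1{n\varepsilon}.$$
Let $J$ be uniform on $\{1,\dots,n\}$. Set $B_r=0$ for $r<J$ and $B_r=1$ for $r=J$. For $r>J$, draw $B_r$ independently with success probability $\lambda_r(1-q_r)/(1-s_r)\le\lambda_r$. Then
$$\mathbb P(B_r=1)=\lambda_r,\qquad\mathbb P(J\ge r)=s_r,\qquad\mathbb P(J\ge r\mid B_r=1)=q_r.$$
Independently draw i.i.d. cells $C_1,\dots,C_n$ of law $(p_c)$. Take $C=C_J$ and $V_{rc}=B_r\mathbf 1\{C_r=c\}$.

The conditional law of $B_r$ given $B_{<r}$ depends only on whether $J\ge r$. Therefore
$$I(B_r;B_{<r})=\lambda_r\,\mathrm{kl}(q_r\|s_r)+(1-\lambda_r)\,\mathrm{kl}\Big(s_r-\frac{\lambda_r(q_r-s_r)}{1-\lambda_r}\,\Big\|\,s_r\Big).$$
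The last term is $O_\varepsilon(n^{-2})$, because $\mathrm{kl}(s'\|s)\le(s'-s)^2/(s(1-s))$ and $0\le q_r-s_r\le1-s_r$. Grouping the features by $r$ and applying Lemma 3,
$$\mathsf{TC}(V)\le\mathsf{TC}(B)+\sum_r\lambda_r^2=\frac1n\sum_r\Delta(q_r,s_r)+O_\varepsilon(1/n).$$
The integrand $\Delta(q_\gamma(s),s)=\gamma q_\gamma(s)-\phi_\gamma(s)$ is a difference of bounded monotone functions. So the Riemann sums converge, and $\mathsf{TC}(V)\le\tau$ for large $n$.

The linear predictor $G=\sum_rq_rB_rf(C_r)$ satisfies
$$\mathbb E\|G\|^2=\mathbb E\langle f(C),G\rangle=\mathbb E\|f(C)\|^2\cdot\frac1n\sum_rq_r.$$
By (1), $\mathcal E(\tau)\ge\int_\varepsilon^1q_\gamma(s)\,ds$. Let $\varepsilon\to0$ and $\tau(\gamma)\uparrow\tau$.

### E.3 An entropy inequality for maxima

**Lemma 4.** *Let $a_1,\dots,a_m$ be possibly dependent variables with finitely many values in $[0,1]$, and let $\beta_j=\mathbb P(a_j\ne0)$. Then*
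$$\gamma\,\mathbb E\Big[2\max_ja_j-\sum_ja_j^2\Big]\le\psi(\gamma)+\mathsf{TC}(a)+\sum_j\beta_j^2+\gamma\max_j\beta_j.$$

*Proof.* List the non-null events $\{a_j=t\}$ with $t>0$ as $A_1,A_2,\dots$, so that their values satisfy $t_1\ge t_2\ge\cdots$. Let $E_r$ be the event that none of $A_1,\dots,A_{r-1}$ occurs. Put
$$\lambda_r=\mathbb P(A_r),\qquad s_r=\mathbb P(E_r),\qquad q_r=\mathbb P(E_r\mid A_r).$$
Then $s_r-s_{r+1}=\lambda_rq_r$, and the expectation in the lemma equals
$$\sum_r\lambda_r(2t_rq_r-t_r^2)\le\sum_r\lambda_rq_r^2.$$
The chain rule, grouping by $j$, and Lemma 3 give
$$\sum_r\lambda_r\,\mathrm{kl}(q_r\|s_r)\le\sum_rI(\mathbf 1_{A_r};\mathbf 1_{E_r})\le\mathsf{TC}\big((\mathbf 1_{A_r})_r\big)\le\mathsf{TC}(a)+\sum_j\beta_j^2.$$
Finally, since $\phi_\gamma$ is nondecreasing with values in $[0,\gamma]$,
$$\sum_r\lambda_r\big[\gamma q_r^2-\mathrm{kl}(q_r\|s_r)\big]\le\sum_{r:\,q_r>0}(s_r-s_{r+1})\phi_\gamma(s_r)\le\psi(\gamma)+\gamma\max_j\beta_j. \qquad∎$$

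### E.4 The upper bound for the one-hot problem

Theorem 2(a) covers $\tau=0$, and $\tau\ge1$ is trivial. Let $0<\tau<1$. For each $k$, take any predictor with $\mathsf{TC}(V)\le\tau$ and $R\le1$. Its efficiency is at most $1-R$. By (8), it suffices to prove that for each $\gamma>0$,
$$\limsup_{k\to\infty}\gamma(1-R)\le\psi(\gamma)+\tau. \tag{9}$$

Delete zero columns, and normalize so that $\|\theta_j\|=1$ and each $V_j$ has median zero. Let $\mathbb Q$ be the product of the marginals of $V$. The Donsker–Varadhan inequality and data processing give, for functions $\chi$ and events $A$ determined by $V$,
$$\mathbb E\chi\le1+\log\mathbb E_{\mathbb Q}e^{\chi},\qquad\mathbb P(A)\log\frac1{\mathbb Q(A)}\le2. \tag{10}$$

**Step 1: the total activity is bounded.** Since $\mathbb E\|S\|^2\le4$, (10) gives $\mathbb E_{\mathbb Q}e^{-\|S\|^2/2}\ge e^{-3}$. Let $\tilde V_j$ be the difference of two independent copies of $V_j$, and put $\Lambda=\sum_j\mathbb E\min(1,\tilde V_j^2)$. For a standard Gaussian vector $g$,
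$$
\begin{aligned}
e^{-3}\le\mathbb E_g\mathbb E_{\mathbb Q}e^{i\langle g,S\rangle}
&\le\mathbb E_g\exp\Big(-\frac12\sum_j\mathbb E_{\tilde V_j}\big[1-\cos(\langle g,\theta_j\rangle\tilde V_j)\big]\Big)\\
&\le\sup_{x\ne0}\mathbb E\exp\Big(-\frac\Lambda2\,\frac{1-\cos(g_1x)}{\min(1,x^2)}\Big).
\end{aligned}
$$
The second inequality uses $|z|\le e^{-(1-|z|^2)/2}$. The third is Jensen's inequality for the probability measure $\Lambda^{-1}\min(1,x^2)\,\mathbb P(\tilde V_j\in dx)$ on pairs $(j,x)$.

The density of $g_1x$ modulo $2\pi$ is at most $1/\min(1,|x|)$, and $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$. So the supremum is at most $\pi^{3/2}/\sqrt\Lambda$. By (2),
$$\sum_j\mathbb E\min(1,V_j^2)\le K:=2\pi^3e^6. \tag{11}$$

**Step 2: large terms lie near a small subspace.** Dependent features can contribute large terms that cancel, so we first project these away. Fix $\varepsilon\in(0,\frac14)$. Put
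$$\rho=2/\sqrt\varepsilon,\qquad\kappa=e^{-2/\varepsilon}/(2K),\qquad\xi_j=\theta_jV_j.$$

Call $x\in\mathbb R^k$ *popular* if $\mathbb Q(\|x+S\|\le\rho+1)\ge\kappa$. A family of popular points with pairwise distances above $2\rho+2$ has at most $1/\kappa$ members. Choose a maximal such family.

Call $j$ *frequent* if $\mathbb E\min(1,V_j^2)>k^{-1/2}$. Let $L$ be the span of the chosen family and the frequent columns. Then $\dim L\le1/\kappa+K\sqrt k$. If $\Pi$ is the orthogonal projection on $L^\perp$, then
$$\mathbb E\|e_C-\Pi S\|^2\le R+(\dim L)/k=R+o(1). \tag{12}$$

If $\|\Pi\xi_j\|>2\rho+2$, then $j$ is not frequent, $|V_j|>1$, and $\xi_j$ is not popular. For a non-frequent $j$ and $k\ge4$, we have $\mathbb Q(|V_j|\le1)\ge\frac12$. Independence under $\mathbb Q$ then gives, for every unpopular $x$,
$$\mathbb Q(\|x+S-\xi_j\|\le\rho)\le2\,\mathbb Q(\|x+S\|\le\rho+1)\le2\kappa.$$
Conditioning on $\xi_j$, summing over $j$, and using (11),
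$$\mathbb Q\Big(\|S\|\le\rho,\ \max_j\|\Pi\xi_j\|>2\rho+2\Big)\le2\kappa K=e^{-2/\varepsilon}.$$
By (10), this event has $\mathbb P$-probability at most $\varepsilon$. Also $\mathbb P(\|S\|>\rho)\le\varepsilon$. Define
$$\zeta_j=\Pi\xi_j\,\mathbf 1\{\|\Pi\xi_j\|\le2\rho+2\},\qquad T=\Pi b+\sum_j\zeta_j.$$
With probability at least $1-2\varepsilon$, we have $T=\Pi S$ and $\|T\|\le\rho$.

**Step 3: most coordinates see at most one jump.** Here implicit constants may depend on $\varepsilon$. By (11), $\sum_j\mathbb E\|\zeta_j\|^2=O(1)$. The mean $\mu=\mathbb ET$ is the same under $\mathbb P$ and $\mathbb Q$. Chebyshev's inequality under $\mathbb Q$ and (10) show that $\|T-\mu\|=O(1)$ with $\mathbb P$-probability above $\frac12$. Together with Step 2, this gives $\|\mu\|=O(1)$.

Put $x_j=\zeta_j-\mathbb E\zeta_j$ and $v_y=\sum_j\mathbb E\zeta_{jy}^2$, and let
$$\mathcal G=\{y:\ v_y\le k^{-1/2},\ \mu_y^2\le k^{-1/2}\}.$$
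Only $O(\sqrt k)$ coordinates lie outside $\mathcal G$, so $\mathbb P(C\in\mathcal G)\to1$. Also $\sum_{y\in\mathcal G}v_y^2=O(k^{-1/2})$.

Fix $\delta\in(0,1)$. Apply Lemma 1 and a union bound under $\mathbb Q$, and then (10). With $\mathbb P$-probability $1-o(1)$, every $y\in\mathcal G$ satisfies
$$\Big||T_y|-\max_j|x_{jy}|\Big|\le\varepsilon,\qquad\#\{j:|x_{jy}|\ge\delta\}\le1. \tag{13}$$

**Step 4: reduction to Lemma 4.** Let $a_j$ be $\min(1,\max_{y\in\mathcal G}|x_{jy}|)$ rounded down to a multiple of $\delta$. Let $a_*=\max_ja_j$, and let $N$ count the nonzero $a_j$. Each $a_j$ is a function of $V_j$, so $\mathsf{TC}(a)\le\tau$.

For $y\in\mathcal G$ we have $|\mathbb E\zeta_{jy}|\le k^{-1/4}$. So for large $k$, $a_j\ne0$ requires that $j$ is not frequent and $|V_j|\ge\delta/2$. Writing $\beta_j=\mathbb P(a_j\ne0)$, we get
$$\max_j\beta_j\le\frac4{\delta^2\sqrt k},\qquad\mathbb EN=\sum_j\beta_j\le\frac{4K}{\delta^2}. \tag{14}$$

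Let $\Omega$ be the event that $T=\Pi S$, $C\in\mathcal G$ and (13) holds. Then $\mathbb P(\Omega^c)\le2\varepsilon+o(1)$. On $\Omega$, coordinate $C$ contributes at least $(1-a_*)^2-2\delta-2\varepsilon$ to $\|e_C-T\|^2$. The nonzero $a_j$ come from distinct coordinates of $\mathcal G$. Each of these coordinates other than $C$ contributes at least $a_j^2-2\varepsilon$, and the one possibly omitted term is at most $a_*^2$. Therefore, on $\Omega$,
$$\|e_C-\Pi S\|^2\ge1-2a_*+\sum_ja_j^2-2\delta-2\varepsilon(N+1). \tag{15}$$

Off $\Omega$, the right side is at most $1+N$. To control this, fix $t>0$ and put $M=4Ke^{t+1}/\delta^2$. By (14) and independence under $\mathbb Q$,
$$\mathbb E_{\mathbb Q}e^{tN\mathbf 1\{N>M\}}\le1+e^{-M}\,\mathbb E_{\mathbb Q}e^{(t+1)N}\le2.$$
So (10) gives $\mathbb E[N\mathbf 1\{N>M\}]\le2/t$. Combining this with (12) and (15),
$$1-R\le\mathbb E\Big[2a_*-\sum_ja_j^2\Big]+2\delta+\frac2t+2\varepsilon\Big(2+M+\frac{4K}{\delta^2}\Big)+o(1).$$
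By Lemma 4 and (14), the expectation is at most $(\psi(\gamma)+\tau)/\gamma+o(1)$. Let $k\to\infty$, then $\varepsilon\to0$, and finally $t\to\infty$ and $\delta\to0$. This proves (9) and Theorem 4. ∎
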